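# Optimal Collusion Resistance of Minimal Peer Prediction under Replicator Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a minimal single-task peer prediction mechanism can resist collusion without knowing agents' beliefs. As proposed by Radanovic and Faltings (2018), we measure resistance with replicator dynamics, using the volume of the basin of attraction of honest reporting. Signals are conditionally i.i.d. with $m$ values, and the population follows the deterministic dynamics exactly, with fixed beliefs and unknown speeds. We show that the best worst-case volume of an adaptive 1-peer mechanism is exactly $1/m!$. If the mechanism knows how the signal values are ranked by prior probability, the best volume is $1$ for $m\ge3$, but remains $1/2$ for $m=2$. An information-theoretic construction attains these values with failure probability $\delta$ and total dishonesty $O(\log(1/\delta))$, where the constant depends on the instance. When the rate and bias of non-strategic reports are unknown, this order is necessary for guaranteeing any positive volume.

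## Introduction

Opinions, reviews and sensor readings often cannot be verified. Peer prediction elicits such information by paying each agent according to how her report relates to the report of a peer (Miller, Resnick, and Zeckhauser 2005). A mechanism is *minimal* if it asks for nothing except the signal. On a single task, no minimal payment function is strictly truthful for all beliefs (Radanovic and Faltings 2013).

Radanovic and Faltings (2018) address this impossibility by tolerating a few lies. Their mechanism, AdaPTS, uses a bandit algorithm to tune the *peer truth serum* (PTS) (Faltings, Jurca, and Radanovic 2017), and they bound its dishonest reports among $n$ agents by $O(\log n)$. The analysis lets agents return to honesty whenever honesty is a strict equilibrium. However, reporting a constant is also a strict equilibrium of every payment that AdaPTS tries, and experimental subjects do coordinate on uninformative equilibria (Gao et al. 2014). Radanovic and Faltings name collusion resistance as one of the main open directions, and suggest measuring it with replicator dynamics.

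This measure is due to Shnayder, Frongillo, and Parkes (2016), who compare fixed mechanisms numerically by the size of the truthful basin of attraction. Feng, Yu, and Chen (2022) prove that a family of learning rules converges to honest or flipped reporting. Their result concerns binary signals and a stream of independent tasks, whose statistics are unavailable on a single task.

We also mention work on controlling learning agents. Payments can steer no-regret learners even in an unknown game (Zhang et al. 2025), if the principal sees who plays which action. In our setting, the desired action depends on a signal that the mechanism never sees. Raju and Krishnaprasad (2020) and Zhang, Du, and Dong (2026) give controllability conditions for replicator and related systems with specified payoffs. We have to identify the system as well, and from anonymous reports.

**Contributions.** We determine the optimal collusion resistance of adaptive 1-peer mechanisms, for a population with fixed beliefs that follows replicator dynamics exactly.

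- Without knowledge of beliefs, the largest basin that can be guaranteed has volume exactly $1/m!$.
- If the ranking of prior probabilities is known and $m\ge3$, almost every population can be made honest. For $m=2$ the optimum stays at $1/2$.
- These volumes are attained with probability $1-\delta$ and dishonesty $O(\log(1/\delta))$ over an infinite horizon, with an instance-dependent constant. The order is optimal when the noise is unknown.
- A fixed PTS payment can have an arbitrarily small basin, even if it is tuned to the true beliefs.

We make no claim of computational feasibility. Proofs omitted from the main text are in the attachment.

## Formal Setting

Signals and reports take values in $\{0,\dots,m-1\}$, where $m\ge2$. Distributions are row vectors in the probability simplex $\mathcal P$. We write $e_y$ for its vertices and $\mathbf 1$ for the all-ones column.

Agents share a prior over a fully mixed distribution $\theta=\Pr(\cdot\mid\omega)$. The state $\omega$ is drawn once, and signals are then i.i.d. with distribution $\theta$. Let
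$$\mu_x=\mathbb E\,\theta_x,\qquad G_{xy}=\mathbb E\,\theta_x\theta_y,\qquad Q_{xy}=G_{xy}/\mu_x .$$
Row $q_x$ of the *posterior matrix* $Q$ is the belief of an agent with signal $x$ about the signal of her peer. We assume stochastic relevance, which means that these rows are distinct. As in the analysis of AdaPTS, agents do not update their beliefs from the history.

A fraction $\epsilon<1$ of agents is non-strategic and ignores its signals. A random agent is non-strategic and reports $y$ with probability $\nu_y$, so $\sum_y\nu_y=\epsilon$. The noise vector $\nu$ may be biased. The remaining agents are described by a row-stochastic *population state* $\sigma$, where $\sigma_{xy}$ is the share of those with signal $x$ who report $y$. Honest reporting is $\sigma=I$. With
$$S(\sigma)=(1-\epsilon)\sigma+\mathbf 1\nu,$$
reports have distribution $\theta S(\sigma)$.

In period $t=1,2,\dots$, a *mechanism* announces a payment $\tau_t(y,z)\in[-1,1]$ for reporting $y$ when the peer reports $z$. Its choice may be random and may depend on all earlier reports. During the interval $[t-1,t]$ the population adapts according to
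$$\dot\sigma_{xy}=\eta_x\,\sigma_{xy}\Big(u_{xy}-\sum_z\sigma_{xz}u_{xz}\Big),\qquad u=Q\,S(\sigma)\,\tau_t^{\top}.\tag{1}$$
Then $k\ge2$ new agents report independently according to $\sigma(t)$. The speeds $\eta_x>0$ are arbitrary. For example, $\eta_x=\mu_x$ gives the replicator dynamics on complete reporting strategies, started from a product distribution.

An *environment* is a tuple $E=(Q,\theta,\nu,\eta)$ that arises in this way, with $\theta$ in the support of the prior. An *instance* $\xi=(E,\sigma(0))$ adds a fully mixed initial state. Instances carry the Euclidean topology, and probabilities below refer to a fixed instance. The mechanism observes only the reports.

**Knowledge.** A permutation matrix $\Pi$ renames the signals, but not the reports:
$$\xi^\Pi=(\Pi Q\Pi^\top,\ \theta\Pi^\top,\ \nu,\ \Pi\eta,\ \Pi\sigma(0)).$$
The mechanism knows only that $Q$ lies in a nonempty, relatively open set $\mathcal K$ of posterior matrices. We assume that each renaming maps $\mathcal K$ either onto itself or onto a disjoint set, and we let $\Gamma$ be the group of renamings of the first kind. There are two main examples.

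- *No knowledge:* $\mathcal K$ contains all posterior matrices, and $|\Gamma|=m!$.
- *Known ranking:* $\mathcal K$ is defined by $\mu_0>\dots>\mu_{m-1}$, and $|\Gamma|=1$. This is an open condition, since $\mu$ is the stationary distribution of $Q$.

The ranking is a limited knowledge in the sense of Radanovic and Faltings. Indeed, take a uniform prior on a small ball in which $\theta_0>\dots>\theta_{m-1}>0$, and reweight it by $\theta_0/\theta_1$. The new $q_1$ equals the old $q_0$, so no payment is strictly truthful for both priors.

We write $\Gamma^*=\Gamma$ if $m\ge3$, and let $\Gamma^*$ contain both permutations if $m=2$.

**Solution concept.** The *dishonesty* of a run is
$$D=k(1-\epsilon)\sum_{t\ge1}\sum_x\theta_x\,(1-\sigma_{xx}(t)).$$
Its $t$-th term is the expected number of strategic lies in period $t$, given the past. Notice that $D<\infty$ implies $\sigma(t)\to I$.

**Definition 1.** Fix $\delta\in(0,1/2)$. The *basin* of a mechanism in environment $E$ is the set of initial states for which $\Pr(D<\infty)\ge1-\delta$. Its volume is its probability when the rows of $\sigma(0)$ are independent and uniform on $\mathcal P$. The *$\delta$-resistance* of the mechanism is the infimum of this volume over environments with $Q\in\mathcal K$.

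## Our Approach

We say that a payment has *PTS form* if $\tau(y,z)=c_y1_{y=z}+d_y$ with all $c_y>0$. The PTS with parameter $P$ and exact noise correction is
$$\tau(y,z)=c\,\frac{1_{y=z}-\nu_y}{P(y)},\qquad\text{for which}\qquad u_{xy}=c(1-\epsilon)\frac{(Q\sigma)_{xy}}{P(y)}.\tag{2}$$

### Hysteresis Between Phases

AdaPTS moves $P$ over a finite grid, looking for the phase in which agents are honest. Under (1), leaving that phase can be irreversible. Let $P_{\min}$ be the smallest coordinate of any grid point, and suppose that $\sigma_{x0}>1-P_{\min}/2$ for all $x$. Then $(Q\sigma)_{xy}/P(y)$ exceeds $3/4$ for $y=0$ and is below $1/2$ otherwise. Every payment (2) on the grid therefore strengthens the collusion.

Knowing the best $P$ does not solve the problem. Let $\theta$ be a mixture of the uniform distribution and a uniformly random vertex, with weight $\sqrt\gamma$ on the vertex. The posterior matrix is $Q_\gamma=\frac{1-\gamma}{m}\mathbf 1\mathbf 1^\top+\gamma I$.

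**Proposition 1.** *Let $0<\gamma\le1/2$. In every environment with $Q=Q_\gamma$, the basin of a fixed payment of PTS form has volume at most $5m^2\sqrt\gamma$. For $m=2$, this holds for every fixed payment.*

### Bonuses, Pulses and Reversal

A *word* is a finite sequence of payments. Let $F_V(\xi)$ be the distribution of reports after word $V$ is run from the initial state of $\xi$. Since (1) is linear in $\tau$, the zero payment freezes the population, and $-\tau$ undoes $\tau$. Hence, every word has a *reverse*, and the mechanism can sample from $F_V(\xi)$ and then restore the initial state.

We use two kinds of words. A *bonus* $b\in\mathbb R^m$ pays $b_y$ for report $y$, spread over several periods if necessary. It moves $\sigma$ to the state $\sigma^b$ with $\sigma^b_{xy}\propto\sigma_{xy}e^{\eta_xb_y}$. A *pulse* $v\in[-1,1]^m$ pays $v_y1_{z=0}$ for one period.

Agents with different signals generally switch their reports at different bonus levels. Bonuses therefore reveal the composition of the population. They also determine which signals stand behind a peer's report of $0$. By combining pulses at different bonus levels, the mechanism can imitate a payment that depends on the peer's *signal*, even though the peer is not honest.

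### Mechanism: Steered PTS (SteerPTS)

The *target set* $\mathcal T$ consists of the instances in which $Q\in\mathcal K$, the rows of $\sigma(0)$ are distinct, and
$$\operatorname{tr}\sigma(0)>\operatorname{tr}\Pi\sigma(0)\quad\text{for all }\Pi\in\Gamma^*\setminus\{I\}.\tag{3}$$
Condition (3) says that the population is more honest than its relabelings. It is vacuous when $m\ge3$ and the ranking is known.

A *plan* is a word followed by one payment of PTS form that is repeated forever. It *succeeds* on an instance if it gives $D<\infty$. Enumerate the words with rational entries as $V_1,V_2,\dots$, and likewise enumerate the rational plans.

> **Algorithm 1: SteerPTS.** For $j=1,2,\dots$:
>
> 1. For each $i\le j$, run $V_i$, announce the zero payment for $N_j=\lceil\frac{j^2}{2}\ln\frac{4mj^3}{\delta}\rceil$ periods, and run the reverse of $V_i$. Let $\hat F_i$ be the empirical distribution of the first report in each of these $N_j$ periods.
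> 2. Let $C_j=\{\xi'\in\mathcal T:\|F_{V_i}(\xi')-\hat F_i\|_\infty\le1/j\text{ for all }i\le j\}$.
> 3. If one of the first $j$ plans succeeds on every instance in $C_j$, run the first such plan forever.

## Analysis

We first establish two limits that apply to all mechanisms. We then show that each target instance has a successful plan, and that reports determine an instance up to renaming.

### Limit on the Basin

The first part of the following proof adapts the familiar relabeling obstruction in peer prediction (Kong and Schoenebeck 2016).

**Theorem 1.** *Every mechanism has $\delta$-resistance at most $1/|\Gamma^*|$.*

*Proof.* Under the same payments, if $\xi$ has trajectory $\sigma(t)$, then $\xi^\Pi$ has trajectory $\Pi\sigma(t)$ and the same report distributions. The payments therefore have the same law in both instances. The events $\{\Pi\sigma(t)\to I\}$ are disjoint for different $\Pi$, so at most one has probability above $1/2$. Consequently, the sets $\Pi^{-1}\mathrm{Basin}(E^\Pi)$, $\Pi\in\Gamma$, are disjoint. Permuting rows preserves volume, so one of these basins has volume at most $1/|\Gamma|$.

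For $m=2$, take unit speeds and let $\Lambda=\ln\frac{\sigma_{00}\sigma_{11}}{\sigma_{01}\sigma_{10}}$. From (1),
$$\dot\Lambda=(1-\epsilon)\,\beta\,\det Q\,\det\sigma,\qquad \beta=\tau(0,0)+\tau(1,1)-\tau(0,1)-\tau(1,0).\tag{4}$$
We have $|\beta|\le4$ and $|\det\sigma|=|\sigma_{00}-\sigma_{10}|\le|\Lambda|/4$. Thus $|\dot\Lambda|\le|\Lambda|$, and $\Lambda$ keeps its sign. States with $\Lambda\le0$ have volume $1/2$ and cannot converge to $I$. ∎

### Limit on Dishonesty

The next result uses a change of measure, in the manner of Lai and Robbins (1985). The difficulty is that payments have lasting effects. We need an alternative population that stays colluded under *every* payment sequence that keeps the original population mostly honest.

**Theorem 2.** *For every $\mathcal K$ there are an environment with $Q\in\mathcal K$ and a constant $c>0$ with the following property. For every $\delta\in(0,1/2)$, every mechanism with positive $\delta$-resistance, and every initial state,*
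$$\Pr\big(D\ge c\ln(1/\delta)\big)\ge1-\sqrt\delta .$$

*Proof.* Take a prior with $Q\in\mathcal K$ and mix it with a small atom at $q_0$. This leaves $q_0$ unchanged and keeps the posterior matrix in $\mathcal K$. Let $E$ have this matrix, $\theta=q_0$, no noise and unit speeds. Write $\theta_*=\min_x\theta_x$.

Fix the mechanism and $\sigma(0)$. Choose $\rho>0$ so small that all entries of $\sigma(0)$ are at least $\rho$, and the states with an entry below $\rho$ have volume less than the resistance. Put
$$d=\frac{\theta_*\ln(1/\delta)}{8k},\qquad a=e^2d,\qquad K=\rho^{-2}e^{6a+4},\qquad\alpha=\frac{\theta_*}{2K(1+a)}.$$
Let $E'$ differ from $E$ only in its noise, $\nu'=\theta-\alpha e_0$, so that its strategic fraction is $\alpha$. The basin in $E'$ contains a state $\sigma'(0)$ with all entries at least $\rho$.

A payment sequence determines both trajectories $\sigma(t)$ and $\sigma'(t)$. Define
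$$\ell(t)=\max_x(1-\sigma_{xx}(t)),\qquad \ell'(t)=\max_x(1-\sigma'_{x0}(t)).$$
Let $B_T$ be the set of payment sequences with $\sum_{t=1}^T\ell(t)\le d$. We claim that on $B_T$,
$$\ell'(t)\le K\ell(t)\quad\text{for all }t\le T.\tag{5}$$

Logarithms of entries of $\sigma$ change at rate at most $2$. Hence $\ell(t)\le e^2\ell(\lceil t\rceil)$ and $\int_0^T\ell\le a$. Also, $\frac{d}{dt}\ln\sigma_{00}\ge-2\ell$, which gives $\sigma_{00}(t)\ge e^{-2a}\sigma_{00}(0)$.

In $E$, an agent with signal $0$ expects her peer's report to have distribution $\theta\sigma$. In $E'$, an agent with signal $x$ expects $\theta+\alpha(q_x\sigma'-e_0)$. The $L_1$ distance between these beliefs is at most $2\ell+2\alpha\ell'$. For $y\ne0$, we obtain
$$\frac{d}{dt}\Big(\ln\frac{\sigma'_{xy}}{\sigma'_{x0}}-\ln\frac{\sigma_{0y}}{\sigma_{00}}\Big)\le4\ell+4\alpha\ell'.$$
As long as $\alpha\int_0^t\ell'\le1$, integration yields
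$$\sigma'_{xy}(t)\le\frac{\sigma'_{xy}(0)}{\sigma'_{x0}(0)}\cdot\frac{\sigma_{00}(0)}{\sigma_{0y}(0)}\cdot e^{4a+4}\cdot\frac{\sigma_{0y}(t)}{\sigma_{00}(t)}\le K\sigma_{0y}(t).$$
Summing over $y\ne0$ gives $\ell'\le K\ell$. This implies $\alpha\int_0^t\ell'\le\alpha Ka<1$, so the condition cannot fail before time $T$. This proves (5).

Under $E$, the probability of report $y$ is within $\ell$ of $\theta_y$. Under $E'$, it is within $\alpha\ell'\le\ell$ of $\theta_y$, and it is at least $\theta_*/2$. The likelihood ratio of one report is therefore at most $1+4\ell/\theta_*$. Conditioning on the mechanism's randomness and multiplying over reports, we get
$$\Pr\nolimits_E(B_T)\le e^{4kd/\theta_*}\Pr\nolimits_{E'}(B_T)=\delta^{-1/2}\Pr\nolimits_{E'}(B_T).$$

On $B=\bigcap_TB_T$, inequality (5) gives $\ell'(t)\to0$, so the dishonesty in $E'$ is infinite. Hence $\Pr_{E'}(B)\le\delta$ and $\Pr_E(B)\le\sqrt\delta$. Outside $B$, the dishonesty in $E$ is at least $k\theta_*d=\frac{\theta_*^2}{8}\ln(1/\delta)$. ∎

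### Existence of a Successful Plan

For $p\in\mathcal P$ and $\eta>0$, let
$$\phi_{p,\eta}(b)=\frac{p_0e^{\eta b_0}}{\sum_zp_ze^{\eta b_z}}.$$
Thus, $\sigma^b_{x0}=\phi_{\sigma_x,\eta_x}(b)$. Call a fully mixed state *separated* if the pairs $(\sigma_x,\eta_x)$ are distinct. Let $r(b)$ be column $0$ of $S(\sigma^b)$.

**Lemma 1.** *The functions $\phi_{p,\eta}$ for distinct pairs $(p,\eta)$ with $0<p_0<1$, together with the constant function $1$, are linearly independent. Consequently, at a separated state the vectors $r(b)$, $b\in\mathbb R^m$, span $\mathbb R^m$.*

The lemma lets us steer the population freely near any separated state. The non-separated states form obstacles of codimension $m-1$. With two signals, an obstacle can divide the space in two. With three or more, the mechanism can steer around the obstacles.

**Proposition 2.** *For every $\xi\in\mathcal T$, there is a rational plan that succeeds on all instances in a neighborhood of $\xi$.*

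### Identification from Reports

The mechanism has no bounds on the speeds, the noise or the distances between posteriors. We must therefore exclude the possibility that a degenerating sequence of instances imitates the true one.

**Lemma 2.** *Let $\xi$ have a separated initial state. Suppose that instances $\xi^j$ satisfy $F_V(\xi^j)\to F_V(\xi)$ for every rational word $V$. Then $(\xi^j)^\Pi\to\xi$ along a subsequence, for some permutation $\Pi$.*

### Main Results

**Theorem 3.** *For every $\xi\in\mathcal T$ there is a constant $C(\xi)$ such that, for all $\delta\in(0,1/2)$, SteerPTS satisfies*
$$\Pr\big(D\le C(\xi)\ln(1/\delta)\big)\ge1-\delta .$$

*Proof.* The set $\mathcal T$ is open. Moreover, if it contains both $\xi'$ and $(\xi')^\Pi$, then $\Pi=I$. Indeed, the assumption on $\mathcal K$ gives $\Pi\in\Gamma$, and for $\Pi\ne I$ the two instances of (3) contradict each other.

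Take the plan and the neighborhood $U$ from Proposition 2, and consider the decreasing sets
$$R_j=\{\xi'\in\mathcal T:\|F_{V_i}(\xi')-F_{V_i}(\xi)\|_\infty\le2/j\text{ for all }i\le j\}.$$
We claim that $R_j\subseteq U$ for large $j$. Otherwise, pick $\xi^j\in R_j\setminus U$. By Lemma 2, $(\xi^j)^\Pi\to\xi$ along a subsequence. These renamed instances eventually lie in $\mathcal T$, so $\Pi=I$. This contradicts $\xi^j\notin U$.

Choose $J$ such that $R_J\subseteq U$ and the plan is among the first $J$. This number does not depend on $\delta$.

By Hoeffding's inequality, the probability that an estimate in stage $j$ errs by more than $1/j$ is at most $2mje^{-2N_j/j^2}\le\delta/(2j^2)$. So, with probability at least $1-\delta$, we have $\xi\in C_j\subseteq R_j$ in every stage that is reached.

On this event, the mechanism selects one of the first $J$ plans by stage $J$, and the selected plan succeeds on $\xi$. The stages take $O(\ln(1/\delta))$ periods, each contributing at most $k$ to $D$. The selected plan starts from $\sigma(0)$ and contributes one of finitely many finite values, none of which depends on $\delta$. ∎

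For almost every $\sigma(0)$, the rows are distinct and $\operatorname{tr}\Pi\sigma(0)$ has a unique maximizer in $\Gamma^*$. By symmetry, the maximizer is $I$ with probability $1/|\Gamma^*|$. Combining Theorems 1–3, we obtain:

**Theorem 4.** *Under dynamics (1), for every $\delta\in(0,1/2)$, the maximum $\delta$-resistance is $1/|\Gamma^*|$. In particular, it is:*

- *$1/m!$ with no knowledge;*
- *$1$ with a known ranking and $m\ge3$;*
- *$1/2$ with a known ranking and $m=2$.*

*The maximum is attained with dishonesty $O(\log(1/\delta))$ on each target instance, with probability at least $1-\delta$. In some environment, no family of mechanisms with positive $\delta$-resistance improves this order.*

**Importance of the results.** Setting $\delta=1/n$ bounds the expected number of strategic lies among the first $n$ agents by $O(\log n)$ on each target instance. This is the order obtained for AdaPTS, but it no longer relies on agents selecting the honest equilibrium. The target set contains $(1-\kappa)\mathbf 1p+\kappa I$ for every fully mixed $p$ and every $\kappa\in(0,1)$, so an arbitrarily small initial tendency towards honesty suffices. With a known ranking and $m\ge3$, no such tendency is needed. Even a population that has almost completely agreed on a relabeling can be led back to honesty.

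## Additional Considerations

**Dependence on the instance.** The constant in Theorem 3 cannot be uniform. Take $m=2$, $Q=Q_\gamma$, no noise, unit speeds and $0<\Lambda(0)<1$. Equation (4) gives $|\dot\Lambda|\le\gamma|\Lambda|$. Any mechanism therefore needs time $\gamma^{-1}\ln(1/\Lambda(0))$ to reach $\Lambda=1$, and until then $\sigma_{01}+\sigma_{10}\ge3/4$.

**Scope of the lower bound.** Theorem 2 uses alternative environments whose noise is biased and has rate close to $1$. It concerns the dependence on $\delta$ over an infinite horizon. We do not claim that the resulting $O(\log n)$ bound on the finite-horizon expectation is optimal.

**Repeated tasks.** Theorem 3 also holds if $\omega$ is redrawn in every period, with $\theta$ replaced by $\mu$ throughout. The proof is unchanged, because SteerPTS uses only one report per period. In this variant, $u$ in (1) is the payoff that agents experience on average.

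## Conclusion

Under exact replicator dynamics and with at least three signal values, the collusion resistance of adaptive minimal peer prediction is limited only by the inability to tell the names of the signals apart. With two values, the dynamics impose a further barrier at $1/2$. Our construction relies on exact reversibility, and we have not shown that its stopping test is computable. It remains open whether an efficient mechanism can attain the same basins, and whether they survive random perturbations of the dynamics.

## Attachment: Proofs

### Proof of Proposition 1

Let $z_y=\frac1m\sum_x\sigma_{xy}$. Scaling all payoffs by a positive constant, or adding a common constant, preserves the orbits. After renaming coefficients, we may therefore write
$$u_{xy}=c_y\big[(1-\gamma)(z_y-\tfrac1m)+\gamma\sigma_{xy}\big]+h_y,$$
where $c_y>0$, $\max_yc_y=1$ and $\min_yh_y=0$.

Suppose that a trajectory converges to $I$. Then $u_{xx}\ge u_{xy}$ at $I$, since otherwise $\sigma_{xy}/\sigma_{xx}$ would eventually increase. Choosing $x$ with $h_x=0$ gives $h_y\le\gamma$ for all $y$. Define the potential
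$$\Phi(\sigma)=\sum_y\Big[\frac{c_y(1-\gamma)}2\big(z_y-\tfrac1m\big)^2+\frac{c_y\gamma}{2m}\sum_x\sigma_{xy}^2+h_yz_y\Big].$$
Since $\partial\Phi/\partial\sigma_{xy}=u_{xy}/m$, we have
$$\dot\Phi=\frac1m\sum_x\eta_x\operatorname{Var}_{y\sim\sigma_x}(u_{xy})\ge0.$$
Every state in the basin thus satisfies $\Phi(\sigma)\le\Phi(I)\le3\gamma/2$.

All terms of $\Phi$ are nonnegative. For an index $y$ with $c_y=1$, we get $|z_y-1/m|\le\sqrt{6\gamma}$. Given the other rows, this confines $\sigma_{0y}$ to an interval of length $2m\sqrt{6\gamma}$. The density of $\sigma_{0y}$ is at most $m-1$, which proves the bound.

For $m=2$, consider any payment, with $\beta$ as in (4). If $\beta>0$, it differs from a payment of PTS form by a function of the peer's report, which does not affect (1). If $\beta\le0$, the two margins $u_{xx}-u_{xy}$ at $I$ sum to $(1-\epsilon)\gamma\beta\le0$. Convergence to $I$ would force $\beta$ and both margins to vanish. The population would then never move, so the basin is empty. ∎

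### Proof of Lemma 1

We compare complex poles, as in the identification of sigmoidal networks (Fefferman 1994). Consider finitely many distinct pairs $(p,\eta)$. For fixed $b_1,\dots,b_{m-1}$,
$$\phi_{p,\eta}(b)=\frac1{1+e^{-\eta(b_0-a)}},\qquad\text{where } e^{\eta a}=\sum_{z\ge1}\frac{p_z}{p_0}e^{\eta b_z}.$$
The ratios $p_z/p_0$ determine $p$. For generic $b_1,\dots,b_{m-1}$, the resulting pairs $(a,\eta)$ are therefore distinct.

A linear relation extends meromorphically in $b_0$, and the term $(a,\eta)$ has its poles at $a+i\pi(2l+1)/\eta$, $l\in\mathbb Z$. Among the terms with nonzero coefficient, take one with the largest $\eta$. No other such term has a pole at $a+i\pi/\eta$, which is a contradiction. All these coefficients vanish, and hence so does the constant term.

Finally, $r(b)_x=(1-\epsilon)\phi_{\sigma_x,\eta_x}(b)+\nu_0$. By the first part, only the zero vector is orthogonal to every $r(b)$. ∎

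### Proof of Proposition 2

For $Z\in\mathbb R^{m\times m}$, define a state by
$$\sigma[Z]_{xy}\propto\sigma_{xy}(0)\exp\big(\eta_x(QZ)_{xy}\big).$$
The solution of (1) is $\sigma[Z(t)]$, where $Z(0)=0$ and $\dot Z=S(\sigma[Z])\tau^\top$. Let $O$ be the open set of $Z$ for which $\sigma[Z]$ is separated. It contains $0$. Steps 1 and 2 follow the local-to-global pattern of Chow's (1939) theorem.

*Step 1: every $Z\in O$ can be moved to all nearby points.* By Lemma 1, there are bonuses $b^1,\dots,b^m$ whose vectors $r(b^i)$ at $\sigma[Z]$ form a basis. Consider the word with $m$ blocks, where block $i$ consists of bonus $b^i$, pulse $v^i$ and bonus $-b^i$.

Bonus $b$ adds $\mathbf 1b$ to $Z$. During pulse $v$, the velocity $\dot Z$ is column $0$ of $S$ multiplied by the row vector $v$. The endpoint of the word is thus a smooth function of the pulses, equal to
$$Z+\sum_ir(b^i)\,v^i+O\Big(\sum_i\|v^i\|^2\Big).$$
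Its derivative at zero is invertible, so the inverse function theorem proves the claim.

*Step 2: the population can be moved arbitrarily close to $I$.* Words can be concatenated and reversed, so reachability is an equivalence relation. By Step 1, its classes meet $O$ in open sets. Each connected component of $O$ therefore lies in one class.

Signals $x\ne x'$ violate separation exactly when $\eta_x=\eta_{x'}$ and
$$\eta_x(q_x-q_{x'})Z+\ln\sigma_x(0)-\ln\sigma_{x'}(0)$$
is a constant vector, where logarithms are taken entrywise. Since $q_x\ne q_{x'}$, this defines an affine subspace of codimension $m-1$. For $m\ge3$, the complement of finitely many such subspaces is connected. For $m=2$, the set $O$ is either the whole space or two half-spaces distinguished by the sign of $\Lambda$, and (3) gives $\Lambda>0$ at $Z=0$.

Let $A=\operatorname{diag}(G_{yy}^{-1/2})$, which is the square-root scaling of Kamble et al. (2015). By the Cauchy–Schwarz inequality, for $y\ne x$,
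$$(QA)_{xy}=\frac{G_{xy}}{\mu_x\sqrt{G_{yy}}}<\frac{\sqrt{G_{xx}}}{\mu_x}=(QA)_{xx}.\tag{6}$$
The inequality is strict because almost sure proportionality of $\theta_x$ and $\theta_y$ would give $q_x=q_y$. Hence $\sigma[\lambda A]\to I$ as $\lambda\to\infty$. For large $\lambda$, the point $\lambda A$ lies in the same component of $O$ as $0$, so it is reachable.

*Step 3: the population can be held there.* Take payment (2) with $P(y)\propto\sqrt{G_{yy}}$ and a small $c>0$. By (6), it satisfies $u_{xx}>u_{xy}$ at $I$ for all $y\ne x$. A nearby rational payment of PTS form does too.

By continuity, there are $g,\kappa>0$ and a neighborhood of $E$ in which this payment gives $u_{xx}-u_{xy}\ge g$ whenever $\min_x\sigma_{xx}>1-\kappa$. In this region, each ratio $\sigma_{xy}/\sigma_{xx}$ decays exponentially, at rate at least $\eta_xg$. The region is thus forward invariant, and a run that enters it has finite dishonesty.

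By Step 2, some word leads $\xi$ into this open region. Its endpoint depends continuously on the payments and on the instance. A nearby rational word therefore does the same for all instances near $\xi$. ∎

### Proof of Lemma 2

*Step 1: all parameters except $Q$.* Put $w=(1-\epsilon)\theta$. After bonus $b$, the probability of report $0$ is
$$\nu_0+\sum_xw_x\,\phi_{\sigma_x,\eta_x}(b),\tag{7}$$
where $\sigma$ denotes the initial state. Pass to a subsequence along which $Q^j,w^j,\nu^j,\sigma^j,\eta^j$ converge to $Q',w',\nu',\sigma',\eta'$, allowing $\eta'_x\in[0,\infty]$. Let $X$ be the set of indices with $0<\eta'_x<\infty$ and $0<\sigma'_{x0}<1$.

For $x\in X$, the functions $\phi_{\sigma^j_x,\eta^j_x}$ converge pointwise to $\phi_{\sigma'_x,\eta'_x}$. For $x\notin X$ with $\eta'_x<\infty$, they converge to a constant.

If $\eta'_x=\infty$, pass to a further subsequence along which $(\ln\sigma^j_{xy})/\eta^j_x\to a_{xy}\in[-\infty,0]$. We have $\max_ya_{xy}=0$. Choose an open ball of bonuses that avoids all hyperplanes $a_{xy}+b_y=a_{xz}+b_z$ with $y\ne z$ and finite coefficients, for all such $x$. On this ball, $a_{xy}+b_y$ has a fixed unique maximizer $y$. Hence $\phi_{\sigma^j_x,\eta^j_x}$ converges there to the constant $0$ or $1$.

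It follows that, for rational $b$ in the ball, (7) equals
$$\text{const}+\sum_{x\in X}w'_x\,\phi_{\sigma'_x,\eta'_x}(b).\tag{8}$$
By continuity and analyticity, the equality holds on all of $\mathbb R^m$.

Expression (7) contains $m$ distinct pairs with positive weights. By Lemma 1, each of them occurs in (8), which has at most $m$ terms. After a renaming $\Pi$, we therefore have $\sigma'=\sigma$, $\eta'=\eta$ and $w'=w$. The zero bonus has report distribution $\nu+w\sigma$, so $\nu'=\nu$. Normalizing $w^j$ gives $\theta^j\to\theta$.

*Step 2: the matrix $Q$.* The dynamics (1) are defined for every stochastic matrix $Q'$. By continuity, $\xi'=(Q',\theta,\nu,\eta,\sigma)$ satisfies $F_V(\xi')=F_V(\xi)$ for all rational words, and hence for all words.

Run bonus $b$ and then pulse $he_0$, and let $\hat\sigma(h)$ and $\hat\sigma'(h)$ be the resulting states in $\xi$ and $\xi'$. Appending an arbitrary further bonus shows that
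$$\sum_xw_x\phi_{\hat\sigma_x(h),\eta_x}=\sum_xw_x\phi_{\hat\sigma'_x(h),\eta_x}.$$
By Lemma 1, the same pairs occur on both sides. For small $h$, both states are close to $\sigma^b$, which is separated because bonuses preserve separation. The pairs must then match index by index, so $\hat\sigma(h)=\hat\sigma'(h)$.

The derivative of $\ln(\hat\sigma_{x0}(h)/\hat\sigma_{x1}(h))$ at $h=0$ is $\eta_x\,q_xr(b)$. The corresponding derivative in $\xi'$ is $\eta_x\,q'_xr(b)$. Thus $(Q-Q')r(b)=0$ for every $b$. The vectors $r(b)$ span $\mathbb R^m$ by Lemma 1, so $Q'=Q$. ∎
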